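# Surrogate Collapse with Any Number of Latent Draws: Sharp Worst-Case Laws for Discrete Diffusion Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-step discrete diffusion student can couple its tokens through a shared latent. When that latent cannot be summed out, the likelihood is estimated from $R$ draws. The surrogate collapse theorem for MLD3 shows that the objective with $R=1$ loses everything that an exactly marginalized mixture gains. We extend this theorem to every $R$. For sequences of length $L$, and targets on which $M$ exact components gain at least $\tau$ nats with $\log L\ll\tau\ll L$, the worst case is governed by
$$\kappa=\frac{R}{M-1}\Big(\frac{\tau}{L}\Big)^{1/R}.$$
The optimal value of the sampled objective loses a fraction $e^{-\kappa}+o(1)$ of the gain. The kernels that minimize it lose at most a fraction $1/(1+\kappa e^{1+\kappa})+o(1)$, and this is attained up to an additive $1/(M-1)$. In particular, no fixed number of draws prevents almost complete collapse, even on targets that a finite mixture fits perfectly. For fixed $M$, the transition occurs at $\log(L/\tau)/\log\log(L/\tau)$ draws.

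## 1 Introduction

A discrete diffusion model that runs for few steps has to reveal many tokens at once. If it samples them independently, its divergence from the teacher's transition $q$ is at least the total correlation $\mathrm{TC}(q)$. Di4C (Hayakawa et al., 2024) addresses this with a mixture of product distributions $P^\lambda$ indexed by a continuous latent. LKF (Ahmed et al., 2026) and MLD3 (Anonymous, 2027) use a latent with $M$ values, which can be summed out exactly.

Without an exact sum, the usual training loss draws $\lambda_1,\dots,\lambda_R$ independently from the prior:
$$\widehat{\mathcal L}_R=-\,\mathbb E_{\boldsymbol x\sim q}\,\mathbb E_{\lambda_1,\dots,\lambda_R}\Big[\log\frac1R\sum_{j=1}^R P^{\lambda_j}(\boldsymbol x)\Big].\tag{1}$$
The main theorem of Anonymous (2027, Thm. 2) compares $R=1$ with exact marginalization. All minimizers of $\widehat{\mathcal L}_1$ are factorized, while the exact objective does strictly better whenever $M\ge2$ and $\mathrm{TC}(q)>0$.

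That argument uses the linearity of $\widehat{\mathcal L}_1$ in the prior, which fails for $R\ge2$. For such $R$, the same paper proves only that Eq. 1 penalizes an informative latent (its Prop. 3). A penalty need not cause collapse, so we ask:

*How much of the gain of an exact mixture can be lost when the latent is sampled $R$ times?*

Our **main contributions** are the following:

1. We determine the asymptotic worst-case loss in objective value for every $R$, including its constant.
2. We bound the true divergence of every global minimizer of Eq. 1, with a constant that is optimal as $M\to\infty$.
3. We show that collapse survives every fixed $R$, whether the prior is finite or continuous, fixed or learned.
4. We give a necessary and sufficient condition on $R$ for the loss to vanish.

## 2 Preliminaries and Background

### 2.1 Students with a sampled latent

**Notation.** We fix one state and one denoising interval. The target $q$ is a distribution on $\mathcal V^L$, where $\mathcal V$ is a finite vocabulary with at least two tokens. We allow any target, since any distribution of clean sequences is the transition of a teacher that reveals one position at a time with exact conditionals.

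Let $\mathcal F_M$ denote the mixtures of at most $M$ product distributions. With $\Pi(q)=\prod_i q_i$, put
$$\mathrm{TC}(q)=\mathrm{KL}(q\,\|\,\Pi(q)),\qquad \mathcal D_M(q)=\min_{p\in\mathcal F_M}\mathrm{KL}(q\,\|\,p),\qquad G_M(q)=\mathrm{TC}(q)-\mathcal D_M(q).$$
The exact objective has minimum $\mathrm H(q)+\mathcal D_M(q)$ over $\mathcal F_M$. We call $G_M(q)$ its *gain*.

**Minimizers.** A student consists of a prior over $\lambda$ and a measurable map $\lambda\mapsto P^\lambda\in\mathcal F_1$. Its kernel is $p=\mathbb E_\lambda P^\lambda$. A student is *component-optimal* if it minimizes Eq. 1 over all maps with its prior held fixed. It is a *global minimizer* if it also minimizes over all priors.

A minimizer with a learned router is component-optimal for its own weights, whatever its number of components. For a uniform latent on $[0,1]$, the two notions coincide, because every law on $\mathcal F_1$ is an image of that prior. Global minimizers exist, since Eq. 1 is lower semicontinuous on the weakly compact set of laws on $\mathcal F_1$.

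### 2.2 Measuring collapse

We consider the fraction of the gain that is lost in the objective value and in the learned kernel:
$$\mathcal C_{\rm val}=\sup_q\frac{\min\widehat{\mathcal L}_R-\mathrm H(q)-\mathcal D_M(q)}{G_M(q)},\qquad \mathcal C_{\rm ker}=\sup_q\,\sup_p\frac{\mathrm{KL}(q\,\|\,p)-\mathcal D_M(q)}{G_M(q)}.$$
Here $q$ ranges over targets with $G_M(q)\ge\tau$, and $p$ over the kernels of global minimizers. Jensen's inequality and the constant student $\Pi(q)$ give $\mathcal C_{\rm ker}\le\mathcal C_{\rm val}\le1$. By the original collapse theorem, both equal $1$ at $R=1$.

## 3 Surrogate Collapse with $R$ Draws

**Theorem 1 (Surrogate collapse with $R$ draws).** *Let $L\to\infty$, and let $\mathcal V,\tau,M,R$ depend on $L$ in any way such that*
$$\tau/\log L\to\infty,\qquad \tau/L\to0,\qquad 2\le M\le L/2,\qquad R\ge1.\tag{2}$$
*Define*
$$\kappa=\frac{R}{M-1}\Big(\frac\tau L\Big)^{1/R},\qquad \Psi(\kappa)=\frac1{1+\kappa e^{1+\kappa}}.$$

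(i) The optimal value. $\ \mathcal C_{\rm val}=e^{-\kappa}+o(1)$.

(ii) The minimizers.
$$\Psi(\kappa)-\frac1{M-1}-o(1)\ \le\ \mathcal C_{\rm ker}\ \le\ \Psi(\kappa)+o(1).$$

(iii) No prior avoids the loss. *Both lower bounds are attained by targets in $\mathcal F_M$ that use only two tokens. For the target in (ii), the lower bound holds for every component-optimal student under every prior.*

App. B contains the proof. Three effects explain the formulas.

**Most draws are needed for safety.** A cluster of probability about $\tau/L$ can carry $\tau$ nats of dependence. A component specialized to it costs order $L$ nats on typical sequences, and Eq. 1 pays this cost when all $R$ draws are specialized. The prior mass $\varepsilon$ of such components must therefore satisfy $\varepsilon^RL\lesssim\tau$. About $N=R(\tau/L)^{1/R}$ draws remain for the rare clusters.

**Independent draws overlap.** If $N$ draws are spread over $M-1$ rare clusters, each cluster is missed with probability about $e^{-\kappa}$. This gives part (i).

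**Clusters compete for draws.** A rarely drawn component still belongs to the kernel, where a small weight costs only a logarithm. Part (i) therefore does not imply that the kernel is poor. For part (ii), we construct clusters that are valuable enough to absorb all $N$ draws. An exact minimizer then gives *zero* mass to components that fit the other clusters.

**Relation to MLD3.** The original theorem concerns one draw and holds for each target. For $R\ge2$ the outcome depends on the target, and Theorem 1 describes the worst case. Its lower bounds extend the case for exact marginalization to the multi-sample estimator. Its upper bounds limit that advantage on every target with gain at least $\tau$, whether or not the target lies in $\mathcal F_M$, and independently of the vocabulary size.

## 4 Consequences

**Corollary 1 (No fixed number of draws prevents collapse).** *Fix $R\ge1$, $M\ge2$ and $\delta>0$. There are binary targets $q\in\mathcal F_M$ with arbitrarily large $\mathrm{TC}(q)$ on which every component-optimal student satisfies*
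$$\mathrm{KL}(q\,\|\,p)\ge\Big(1-\frac1{M-1}-\delta\Big)\mathrm{TC}(q).$$
*There are also binary targets $q\in\mathcal F_2$ with arbitrarily large $\mathrm{TC}(q)$ and $\min\widehat{\mathcal L}_R\ge\mathrm H(q)+(1-\delta)\mathrm{TC}(q)$.*

Thus three exact components can have zero error where a sampled latent of unlimited capacity leaves almost half of the total correlation.

**Corollary 2 (Number of draws).** *Assume Eq. 2.*

1. *$\mathcal C_{\rm val}\to0$ if and only if $\kappa\to\infty$. If $M\ge3$, the same holds for $\mathcal C_{\rm ker}$.*
2. *Fix $M$ and $\delta\in(0,1)$, and let $R^\star=\log(L/\tau)/\log\log(L/\tau)$. If $R\ge(1+\delta)R^\star$, both losses tend to $0$. If $R\le(1-\delta)R^\star$, then $\mathcal C_{\rm val}\to1$ and $\liminf\mathcal C_{\rm ker}\ge1-\frac1{M-1}$.*
3. *If $R=M$ and $M/\log L\to\infty$, then $\mathcal C_{\rm val}\to1/e$ and $\mathcal C_{\rm ker}\to1/(1+e^2)$.*

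In the last case, both objectives evaluate the same number of components. Global minimizers of the sampled objective then retain about 88% of the exact gain in the worst case.

## 5 Conclusion

We extended surrogate collapse from one latent draw to any number of draws. The law for the objective value is asymptotically exact for every $M$. The law for minimizers is asymptotically exact as $M\to\infty$, and we leave open its gap of $1/(M-1)$ at bounded $M$. The results concern the population objective of Eq. 1 for long sequences and unrestricted components. They do not cover the other terms of the Di4C loss or the dynamics of training.

# Appendix

## A Related work

**Dependence within a step.** The closest results are Theorem 2 and Proposition 3 of Anonymous (2027), described in Section 1. The mixture student and its sampled likelihood come from Hayakawa et al. (2024). Ahmed et al. (2026) prove that $\mathcal D_M(q)\ge\mathrm{TC}(q)-(L-1)\log M$ and that parity needs exponentially many components. Their bounds limit what a mixture can represent. Our hard targets have $\mathcal D_M(q)=0$, so the whole error comes from the objective.

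**Objectives.** Eq. 1 is the bound of Burda et al. (2015) with the prior as proposal. Morningstar et al. (2022) prove generalization bounds for it, Lee (1995) studies its bias in parametric choice models, and Najafgholizadeh (2026) applies it to the reveal plans of masked diffusion. Replacing its average by a maximum gives a random codebook problem (Song & Lee, 2026; Pronzato & Zhigljavsky, 2026). We know of no earlier sharp worst-case comparison of Eq. 1, or of its minimizers, with an exact finite mixture.

**Coverage and proof tools.** The factor $1-1/e$ for independent coverage is classical (e.g., Abrams et al., 2003). Collet & Korman (2018) characterize the best independent coverage of sites with unequal values, which can abandon the less valuable sites. Our lower bound produces this behavior among product distributions. Our upper bounds use defensive mixtures (Hesterberg, 1995), the EM inequality (Dempster et al., 1977), directional derivatives in the mixing law (Lindsay, 1983), and the marginal-gain argument of Nemhauser et al. (1978).

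## B Proofs

### B.1 Notation, conventions, and auxiliary facts

Write $K=M-1$ and $N=R(\tau/L)^{1/R}$, so that $\kappa=N/K$. Let $\Pi=\Pi(q)$, $G=G_M(q)$ and $\Omega=\mathrm{supp}(q)$, and let $y_+=\max(y,0)$ and $\log_+y=(\log y)_+$. For $P\in\mathcal F_1$, put $f_P=P/\Pi$ on $\Omega$. Given a student, let $S_j$ be the sum of $f_P$ over its first $j$ draws, and define
$$J=\mathbb E\log(S_R/R)=\mathrm H(q)+\mathrm{TC}(q)-\widehat{\mathcal L}_R,\qquad T=\mathbb E_q\log(p/\Pi)=\mathrm{TC}(q)-\mathrm{KL}(q\,\|\,p).$$
An expectation without a subscript is over all remaining randomness. Jensen's inequality gives $T\ge J$.

**Subsequences.** It suffices to prove Theorem 1 along subsequences on which $\kappa\to\kappa_\infty\in[0,\infty]$ and $R$ either is constant or tends to infinity. We assume this and Eq. 2 throughout. If $R$ is constant, then $N\to0$. Hence $\kappa_\infty>0$ implies $R\to\infty$. Also, $\kappa$ increases with $R$ and diverges at $R=L^2$. Hence $\kappa_\infty<\infty$ implies $R\le L^2$ for large $L$. All $o(\cdot)$ terms are uniform over the targets and students under consideration.

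**Standard facts.** Besides Gibbs' and Jensen's inequalities, we use the following.

- For a fixed student, $J$ is non-decreasing in $R$ (Burda et al., 2015, Thm. 1).
- For $a,b>0$, Frullani's integral gives $\log(b/a)=\int_0^\infty(e^{-ta}-e^{-tb})\,dt/t$.
- Let $\xi$ be a centered sum of $n$ independent variables, each confined to an interval of length $w$. Then $\mathbb Ee^{a\xi}\le e^{a^2nw^2/8}$ (Hoeffding, 1963). Consequently $\Pr(\xi>s)\le e^{-2s^2/(nw^2)}$ for $s>0$, and the maximum of any $R$ such sums has expectation at most $w\sqrt{n\log R}$.

### B.2 Upper bound on the optimal value

**Proposition 1.** *For every target with $G\ge\tau$, some student has $J\ge(1-e^{-\kappa_\infty}-o(1))\,G$.*

*Proof.* If $\kappa_\infty=0$, take the constant student $\Pi$. Otherwise $R\to\infty$. By monotonicity, we may replace $R$ by $\min(R,L^2)$, which does not change $\kappa_\infty$. Thus $\log R=o(\tau)$. Fix $\eta\in(0,1)$.

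*Step 1 (a partition).* Let $p^\star=\sum_kw_kP^k$ attain $\mathcal D_M(q)$. Partition $\Omega$ according to which $P^k(\boldsymbol x)$ is largest, breaking ties arbitrarily and dropping empty cells. Let $v_k$ be the mass of cell $k$, labeled so that $v_1\ge1/M$, and let $q^k$ be $q$ conditioned on that cell. Put
$$Q^k=\Pi(q^k),\qquad a_k=v_k\,\mathrm{KL}(Q^k\,\|\,\Pi),\qquad A=\sum_ka_k.$$
Gibbs' inequality at each position gives $\mathbb E_{q^k}\log f_P\le\mathrm{KL}(Q^k\,\|\,\Pi)$ for every product $P$, with equality at $P=Q^k$. Since $p^\star\le P^k$ on cell $k$, we obtain $\tau\le G\le A$.

*Step 2 (smoothing).* Let $\tilde Q^k=\prod_i[(1-\eta)Q_i^k+\eta q_i]$. Then
$$v_k\,\mathbb E_{q^k}\log f_{\tilde Q^k}\ge(1-\eta)a_k,\qquad \log f_{\tilde Q^k}\ge-L\log\frac1\eta,\qquad \mathbb E_q\log f_{\tilde Q^1}\ge-\frac{MA}\eta.\tag{3}$$
The first bound is concavity of the logarithm, and the second is immediate. For the third, note that $y-1-\log y\le(y\log y-y+1)/\eta$ for $y\ge\eta$. Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $y^{-2}\le(\eta y)^{-1}$. Applying this at each position, and then convexity of the divergence, gives
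$$-\mathbb E_q\log f_{\tilde Q^1}=\mathrm{KL}(\Pi\,\|\,\tilde Q^1)\le\frac{\mathrm{KL}(\tilde Q^1\,\|\,\Pi)}\eta\le\frac{\mathrm{KL}(Q^1\,\|\,\Pi)}\eta\le\frac{MA}\eta.$$

*Step 3 (the student).* Give each $\tilde Q^k$ the weight $s=(1-\eta)\min\{\kappa/R,1/M\}$. Give the remaining weight, which is at least $\eta$, to an index $0$ with component $\Pi$. There are three cases.

- If index $0$ is drawn, we bound $S_R$ on cell $k$ from below by $f_{\tilde Q^k}$ when $k$ is drawn, and by $1$ otherwise. Indices $0$ and $k$ are both drawn with probability at least $1-e^{-Rs}-(1-\eta)^R$.
- If index $1$ is drawn and $0$ is not, we use the third bound of Eq. 3. This case has probability at most $Rs(1-\eta)^{R-1}$.
- If neither is drawn, we use the second bound. This case has probability at most $(Ks)^R\le(1-\eta)^R\tau/L$.

Since $sM\le1$ and $\tau\le A$, the three cases together give
$$\frac JA\ge(1-\eta)(1-e^{-Rs})-(1-\eta)^{R-1}\Big(1+\frac R\eta+\log\frac1\eta\Big)-\frac{\log R}\tau.$$
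The last two terms vanish in the limit. From $\kappa\le R/K$ we get $M/R\le1/\kappa+1/R$, so $Rs\to(1-\eta)\kappa_\infty$. Using $A\ge G$ and letting $\eta\to0$ proves the claim. □

### B.3 Upper bound for every global minimizer

In this section, $R\ge2$ and $\mu$ is the law of $P^\lambda$ for a global minimizer. Then $J\ge0$. In particular, $f_P>0$ on $\Omega$ for $\mu$-almost every $P$, since otherwise $S_R$ would vanish with positive probability.

**Lemma 1 (Lower tail of the components).** $\mathbb E_{P\sim\mu}\mathbb E_q\log_+(1/f_P)\le2RL$.

*Proof. Step 1 (a fixed point).* Let $r_P(\boldsymbol x)\in(0,1]$ be the mean of $f_P(\boldsymbol x)/(f_P(\boldsymbol x)+S_{R-1}(\boldsymbol x))$ over the draws, and let $\bar r_P=\mathbb E_qr_P$. Define a product $P'$ by
$$P_i'(v)=\mathbb E_q\big[r_P(\boldsymbol X)\mathbf 1\{X^i=v\}\big]/\bar r_P.$$
For draws $P^{(1)},\dots,P^{(R)}$, Jensen's inequality gives, on $\Omega$,
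$$\log\frac{\sum_jP^{(j)\prime}}{\sum_jP^{(j)}}\ge\sum_j\frac{P^{(j)}}{\sum_lP^{(l)}}\log\frac{P^{(j)\prime}}{P^{(j)}}.$$
The negative parts on the right are integrable, because $P'(\boldsymbol x)\ge(q(\boldsymbol x)r_P(\boldsymbol x))^L$ and $r\log(1/r)$ is bounded. Replacing each $P$ by $P'$ therefore raises $J$ by at least $R\,\mathbb E_\mu[\bar r_P\sum_i\mathrm{KL}(P_i'\,\|\,P_i)]$. By optimality, $P=P'$ almost surely.

*Step 2 (the tail).* It follows that $P_i(v)/q_i(v)\ge\mathbb E_q[r_P\mid X^i=v]$, and the right side is at most $1$. Conditional Jensen then yields
$$\mathbb E_q\log_+(1/f_P)\le L\,\mathbb E_q\log(1/r_P).$$
Fix $\boldsymbol x$, and let $F$ be the distribution function of $f_P(\boldsymbol x)$ under $\mu$. Considering the event that no other draw exceeds $f_P(\boldsymbol x)$ shows that $r_P(\boldsymbol x)\ge F(f_P(\boldsymbol x))^{R-1}/R$. The variable $F(f_P(\boldsymbol x))$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E_\mu\log(1/r_P(\boldsymbol x))\le R-1+\log R\le2R$. □

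By Lemma 1, $\log S_j$ is integrable for every $j\ge1$. We can thus define the value of the last draw, $\Delta=\mathbb E\log(S_R/S_{R-1})$.

**Lemma 2 (First-order condition).** *Every product $P$ satisfies $\mathbb E\log(S_{R-1}+f_P)\le\mathbb E\log S_R$. Consequently,*
$$G\le J+\log R+K\Delta.\tag{4}$$

*Proof.* If $P>0$ on $\Omega$, the value of $J$ at $(1-s)\mu+s\delta_P$ is a polynomial in $s$ with finite coefficients. Its derivative at $0$ is $R[\mathbb E\log(S_{R-1}+f_P)-\mathbb E\log S_R]$, which cannot be positive. For general $P$, apply this to $\prod_i[(1-\eta)P_i+\eta q_i]\ge(1-\eta)^LP$ and let $\eta\to0$.

Thus $\mathbb E\log(1+f_P/S_{R-1})\le\Delta$ for all $P$. If $p^\star=\sum_kw_kP^k$ attains $\mathcal D_M(q)$, then
$$\log\frac{p^\star}\Pi\le\log\max_kf_{P^k}\le\log S_{R-1}+\sum_{k=1}^M\log\Big(1+\frac{f_{P^k}}{S_{R-1}}\Big).$$
Taking expectations and using $\mathbb E\log S_{R-1}=J+\log R-\Delta$ gives Eq. 4. □

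**Proposition 2.** *For every target with $G\ge\tau$, every global minimizer has $T\ge(1-\Psi(\kappa_\infty)-o(1))\,G$, where $\Psi(\infty)=0$.*

*Proof.* For $\kappa_\infty\in\{0,\infty\}$, which includes the case $R=1$, this follows from $T\ge J$ and Proposition 1. Otherwise, $R\to\infty$ and $\log R=o(\tau)$. We bound $\Delta$ and $T-J$ through the same integral and combine the bounds in Eq. 4.

*Step 1 (integral representations).* For $\boldsymbol x\in\Omega$, put $\phi(t)=\mathbb E_\mu e^{-tf_P(\boldsymbol x)}$ and $\bar f=p(\boldsymbol x)/\Pi(\boldsymbol x)$. Then $\phi\ge e^{-t\bar f}\ge1-t\bar f$. Frullani's integral, Fubini's theorem and independence of the draws give
$$\Delta=\mathbb E_q\int_0^\infty\phi^{R-1}(1-\phi)\frac{dt}t,\qquad T-J=\mathbb E_q\int_0^\infty\big(\phi^R-e^{-tR\bar f}\big)\frac{dt}t.$$
Let $t_0=1/(R\bar f)$ and $I=[t_0,R]$, which is empty if $t_0>R$. Define
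$$\ell=\mathbb E_q\int_I\frac{dt}t,\qquad B=\mathbb E_q\int_IR\phi^{R-1}(1-\phi)\frac{dt}t\le\ell.$$
Since $\int_0^{t_0}R(1-\phi)\,dt/t\le1$ and $\int_{t_0}^\infty e^{-tR\bar f}\,dt/t\le1$, we have
$$\mathbb E_q\int_0^R\phi^{R-1}(1-\phi)\frac{dt}t\le\frac{B+1}R,\qquad T-J\ge\mathbb E_q\int_I\phi^R\frac{dt}t-1.\tag{5}$$

*Step 2 (the range $t>R$).* Lemma 2 with $P=\Pi$ says that $\mathbb E_q\int_0^\infty\phi^{R-1}(\phi-e^{-t})\,dt/t\le0$. Splitting this integral at $R$ and using Eq. 5 gives
$$\mathbb E_q\int_R^\infty\phi^R\frac{dt}t\le\mathbb E_q\int_0^R\phi^{R-1}(1-\phi)\frac{dt}t+\int_R^\infty e^{-t}\frac{dt}t\le\frac{B+2}R.\tag{6}$$
For $a\in(0,1)$, considering $\phi\ge a$ and $\phi<a$ separately shows that
$$\phi^{R-1}(1-\phi)\le\frac{1-a}a\,\phi^R+a^{R-2}\phi.$$
Moreover, $\int_1^\infty e^{-tf}\,dt/t\le1+\log_+(1/f)$, so Lemma 1 gives $\mathbb E_q\int_R^\infty\phi\,dt/t\le3RL$. With Eqs. 5 and 6, we obtain
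$$\Delta\le\frac{B+2}{aR}+3RL\,a^{R-2}.\tag{7}$$

*Step 3 (the length of $I$).* We have $\ell=\mathbb E_q\log_+(R^2\bar f)=T+2\log R+\mathbb E_q\log_+(t_0/R)$. Since $\phi^R\ge1/e$ for $t\le t_0$, Eq. 6 bounds the last term by $e(\ell+2)/R$. Hence
$$\ell\le(1+o(1))\,T+o(\tau).\tag{8}$$

*Step 4 (the constant).* Fix $\eta\in(0,1)$. Take $a=(1-\eta)(\tau/L)^{1/R}$ and $c=aR/K=(1-\eta)\kappa$. Because $(\tau/L)^{1/R}=\kappa K/R$,
$$3KRL\,a^{R-2}=\frac{3R^3(1-\eta)^{R-2}}{\kappa^2K}\,\tau=o(\tau).$$
Substituting Eqs. 5 and 7 into Eq. 4 now gives
$$G\le T+\mathbb E_q\int_I\Big[\frac Rc\,\phi^{R-1}(1-\phi)-\phi^R\Big]\frac{dt}t+o(\tau).$$
On $[0,1]$, the bracket is largest at $\phi=(R-1)/(R+c)$, where it equals
$$\frac1c\Big(\frac{R-1}{R+c}\Big)^{R-1}=\frac{e^{-1-c}}c+o(1).$$
By Eq. 8, $G\le(1+e^{-1-c}/c+o(1))\,T+o(\tau)$. Since $G\ge\tau$, this gives $T/G\ge1-\Psi(c)-o(1)$. Letting $\eta\to0$ completes the proof. □

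### B.4 The hard targets

**Setting.** Let $n$ be the largest power of two not exceeding $L$, so that $n>L/2>K$. Choose orthogonal vectors $z^1,\dots,z^K\in\{\pm1\}^n$ among the rows of a Hadamard matrix. Our targets have full support on $\{\pm1\}^n$ in the first $n$ positions and a fixed token elsewhere.

For such a target, take any component and redistribute the mass that each factor places outside $\mathrm{supp}(q_i)$ according to $q_i$. This lowers no probability on $\Omega$. It raises one strictly unless the component was already supported on $\Omega$. We may therefore restrict to components supported on $\Omega$ when bounding $\widehat{\mathcal L}_R$ from below, and a component-optimal student uses only such components almost surely.

Omitting the fixed positions, these components are
$$P_m(\boldsymbol x)=\prod_{i=1}^n\frac{1+m_ix^i}2,\qquad m\in[-1,1]^n.$$
Let $U=P_0$ and $u_m=\log(P_m/U)$, and let $|m|$ be the Euclidean norm. The function $y-y^2/4-\log(1+y)$ vanishes at $0$ and has derivative $y(1-y)/(2+2y)$, so it is non-negative on $(-1,1]$. Hence
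$$u_m(\boldsymbol x)\le\langle m,\boldsymbol x\rangle-|m|^2/4.\tag{9}$$
Also $\mathrm{KL}(P_m\,\|\,U)=\sum_ih(m_i)$, where $h(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}$. This function satisfies $h(1)=\log2$ and $h(\theta y)\le y^2h(\theta)$ for $|y|,|\theta|\le1$.

**Lemma 3 (One component is worth at most one cluster).** *For all $m$ and all $\theta\in(0,1]$,*
$$\sum_{k=1}^K\big(\mathbb E_{P_{\theta z^k}}u_m\big)_+\le n\,h(\theta).$$

*Proof.* Suppose that $j\ge1$ terms are positive, and let $\bar z$ be the average of their vectors. Orthogonality gives $|\bar z|^2=n/j$. Since $u_m$ is a sum over positions, the left side equals $j\,\mathbb E_{P_{\theta\bar z}}u_m$. By Gibbs' inequality, this is at most $j\sum_ih(\theta\bar z_i)\le j\,|\bar z|^2h(\theta)=nh(\theta)$. □

**Lemma 4 (Fluctuations).** *Let $R\le L^2$ and write $\tilde m=(1-1/n)m$. For every product distribution $Q$ on $\{\pm1\}^n$ and all $m^1,\dots,m^R$,*
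$$\mathbb E_Q\log\sum_je^{u_{m^j}}\le\max_j\mathbb E_Qu_{\tilde m^j}+o(n).$$

*Proof.* Since $1+(1-1/n)y\ge(1-1/n)(1+y)$, we have $u_m\le u_{\tilde m}+2$ for $n\ge2$. The $n$ summands of $u_{\tilde m}$ lie in $[-\log n,\log2]$. By Hoeffding's inequality, the error is at most $2+\log R+\log(2n)\sqrt{n\log R}$. □

**The target.** Fix constants $\gamma\in(0,1/4)$ and $b\ge1$, and let $D\in\{1,\dots,K\}$, which may depend on $L$. Set
$$\theta=\frac{\gamma^2}{24},\qquad g=\frac{2\tau}{K-D+bD}.$$
The target $q=\sum_{k=0}^Kv_kQ^k$ has three kinds of clusters.

| cluster | index | $Q^k$ | $v_k$ | $v_k\,\mathrm{KL}(Q^k\,\Vert\,U)$ |
|---|---|---|---|---|
| background | $k=0$ | $U$ | $1-W$ | $0$ |
| soft | $1\le k\le D$ | $P_{\theta z^k}$ | $bg/(nh(\theta))$ | $bg$ |
| sharp | $D<k\le K$ | $\delta_{z^k}$ | $g/(n\log2)$ | $g$ |

Here $W=\sum_{k\ge1}v_k\le2\tau/(nh(\theta))\to0$. Thus $q\in\mathcal F_M$ for large $L$, and $G=\mathrm{TC}(q)$. The entries of the last column sum over $k$ to $2\tau$. For large $L$, we also have $g\ge1/L$ and $v_k\ge L^{-2}$.

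**Lemma 5 (Total correlation).** *Both $\mathrm{KL}(q\,\|\,U)$ and $\mathrm{TC}(q)$ equal $(2+o(1))\tau$.*

*Proof.* We have $\mathrm{KL}(q\,\|\,U)=2\tau-\mathrm I(k;\boldsymbol X)$, where $0\le\mathrm I(k;\boldsymbol X)\le\mathrm H(v)\le W(1+2\log L)=o(\tau)$. Each position has mean at most $W$ in absolute value. Hence
$$\mathrm{KL}(q\,\|\,U)-\mathrm{TC}(q)=\sum_i\mathrm{KL}(q_i\,\|\,U_i)\le nW^2=o(\tau).\qquad\square$$

For the next two lemmas, assume that $N/D\to\sigma<\infty$. Then $\kappa_\infty<\infty$, so Lemma 4 applies. Put $\rho=\gamma h(\theta)$, call $m$ *far* if $|m|\ge\rho\sqrt n$, and let
$$\bar\varepsilon=\Big(\frac{256\,\tau}{\rho^2L}\Big)^{1/R}.$$
This is less than $1$ for large $L$. For a student with draws $m^1,\dots,m^R$, write $S=\sum_je^{u_{m^j}}$ and
$$J^U=\mathbb E\log(S/R)=\mathrm H(q)+\mathrm{KL}(q\,\|\,U)-\widehat{\mathcal L}_R.\tag{10}$$

**Lemma 6 (Mass of the far components).** *For large $L$, a student with $J^U\ge0$ draws a far component with probability at most $\bar\varepsilon$.*

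*Proof.* Call this probability $\varepsilon$. For any draws, $US/R$ is a probability distribution. Gibbs' inequality therefore gives
$$\mathbb E_{Q^k}\log(S/R)\le\mathrm{KL}(Q^k\,\|\,U),\qquad k=0,\dots,K.\tag{11}$$
If all draws are far, Eq. 9 and Lemma 4 improve the case $k=0$ to $\mathbb E_U\log(S/R)\le-\rho^2n/16+o(n)\le-\rho^2n/32$. Using $v_0\ge1/2$ and $n\ge L/2$, we obtain $0\le J^U\le2\tau-\varepsilon^R\rho^2L/128$. □

**Lemma 7 (Coverage of the soft clusters).** *Let $m^1,\dots,m^R$ be random. Suppose that the vectors in a fixed, possibly empty, set of indices have norm greater than $\gamma\sqrt n$. Suppose that the others are i.i.d. and far with probability at most $\bar\varepsilon$. Then*
$$\frac1D\sum_{d=1}^D\mathbb E\,\mathbb E_{Q^d}\log S\le nh(\theta)\big(1-e^{-\sigma}+\gamma+o(1)\big).$$

*Proof.* Let $Y_d(m)=(\mathbb E_{Q^d}u_{\tilde m})_+/(nh(\theta))$ if $m$ is far, and $Y_d(m)=0$ otherwise. By Lemma 3, $\sum_dY_d(m)\le\mathbf 1\{m\text{ is far}\}$. If $m$ is not far, Eq. 9 gives $u_{\tilde m}\le\sqrt n\,|m|\le\gamma nh(\theta)$. Lemma 4 thus yields
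$$\mathbb E_{Q^d}\log S\le nh(\theta)\Big(\max_jY_d(m^j)+\gamma+o(1)\Big).$$
If $|m|>\gamma\sqrt n$, then $\mathbb E_{Q^d}u_{\tilde m}\le\theta n-\gamma^2n/16<0$, so $Y_d(m)=0$. Only the i.i.d. vectors contribute to the maximum.

Let $y_d$ be the mean of $Y_d$ for one such vector, so that $\sum_dy_d\le\bar\varepsilon$. Since $0\le Y_d\le1$, the maximum is at most $1-\prod_j(1-Y_d(m^j))$, whose mean is at most $1-(1-y_d)^R$. By concavity, the average over $d$ is at most $1-(1-\bar\varepsilon/D)^R$.

It remains to check that $(1-\bar\varepsilon/D)^R\to e^{-\sigma}$. If $R\to\infty$, this follows from $R\bar\varepsilon/D=(256/\rho^2)^{1/R}N/D\to\sigma$. If $R$ is constant, then $\bar\varepsilon\to0$ and $\sigma=0$. □

### B.5 Lower bounds

**Proposition 3.** *If $\kappa_\infty<\infty$, there are binary targets $q\in\mathcal F_M$ with $\mathrm{TC}(q)\ge\tau$ and*
$$\min\widehat{\mathcal L}_R-\mathrm H(q)\ge\big(e^{-\kappa_\infty}-o(1)\big)\mathrm{TC}(q).$$

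*Proof.* Take $D=K$ and $b=1$, so that $\sigma=\kappa_\infty$. If $J^U\ge0$, then Lemmas 6 and 7, together with Eq. 11 for $k=0$, give
$$J^U\le2\tau\big(1-e^{-\sigma}+\gamma+o(1)\big).$$
This also holds if $J^U<0$. Now apply Eq. 10 and Lemma 5, and let $\gamma\to0$ sufficiently slowly with $L$. □

**Proposition 4.** *Let $1\le D\le K$ and $N/D\to\sigma<\infty$. There are binary targets $q\in\mathcal F_M$ with $\mathrm{TC}(q)\ge\tau$ on which every component-optimal student, under every prior, satisfies*
$$\mathrm{KL}(q\,\|\,p)\ge\Big(\frac{K-D}{K-D+e^\sigma D}-o(1)\Big)\mathrm{TC}(q).$$

*Proof.* Fix $\gamma\in(0,e^{-\sigma}/4)$, and use the target with $b=(1+2\gamma)/(e^{-\sigma}-\gamma)$. Steps 1 and 2 show that a component-optimal student has $|m|\le\gamma\sqrt n$ almost surely. Step 3 deduces that it misses the sharp clusters.

*Step 1 (the cost of removing a component).* We claim that for large $L$, all $|m|>\gamma\sqrt n$ and all $1\le d\le D$,
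$$\mathbb E_q\log_+(P_m/Q^d)<(1+\gamma)g.\tag{12}$$

First let $\boldsymbol X$ come from the background or a soft cluster, and put $\xi=\langle m,\boldsymbol X-\mathbb E\boldsymbol X\rangle\le2n$. We have $\langle m,\mathbb E\boldsymbol X\rangle\le\theta n$ and $u_{\theta z^d}\ge n\log(1-\theta)\ge-2\theta n$. By Eq. 9,
$$\log(P_m/Q^d)\le\xi+3\theta n-\gamma^2n/4=\xi-\gamma^2n/8.$$
Hoeffding's inequality bounds the total contribution of these clusters by $2ne^{-\gamma^4n/128}$. This is $o(g)$, because $g\ge1/L$.

At a sharp cluster, orthogonality gives $u_{\theta z^d}(z^k)=\frac n2\log(1-\theta^2)\ge-\theta^2n$. By Eq. 9, cluster $k$ can contribute only if
$$\langle m,z^k\rangle\ge|m|^2/4-\theta^2n\ge|m|^2/8.$$
Bessel's inequality gives $\sum_k\langle m,z^k\rangle^2\le n|m|^2$, so at most $64/\gamma^2$ clusters contribute. By Lemma 3, applied with parameter $1$, their total contribution is at most
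$$\frac g{n\log2}\Big(n\log2+\frac{64\,\theta^2n}{\gamma^2}\Big)=g\Big(1+\frac{\gamma^2}{9\log2}\Big).$$
This proves Eq. 12.

*Step 2 (an improving exchange).* A component-optimal student has $J^U\ge0$, because the constant map to $U$ is available under its prior. By Lemma 6, its far probability $\varepsilon$ is at most $\bar\varepsilon$.

Suppose that $|m|>\gamma\sqrt n$ has positive probability. Then the support of the law of $m$ contains a point $m^\star$ with $|m^\star|>\gamma\sqrt n$. By continuity and Eq. 12, there is a relatively open neighborhood $O\subseteq\{|m|>\gamma\sqrt n\}$ of $m^\star$ for which $\bar P=\sup_{m\in O}P_m$ satisfies
$$\mathbb E_q\log_+(\bar P/Q^d)\le(1+\gamma)g,\qquad d=1,\dots,D.$$
The set $O$ has some probability $\beta>0$, and all its points are far.

For each $d$, form a new student with the same prior by replacing every component in $O$ by $Q^d$. Let $S^d$ be the resulting value of $S$. If no draw lies in $O$, then $S^d=S$. Otherwise,
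$$S\le S^d\max\{1,\bar P/Q^d\},\qquad S^d\ge Q^d/U.$$
The function $\log(S^d/S)+\log_+(\bar P/Q^d)$ is then non-negative, and it is at least $u_{\theta z^d}-\log S$. Since $q\ge v_dQ^d$ pointwise, we obtain
$$\mathbb E_q\log(S^d/S)\ge v_d\big(nh(\theta)-\mathbb E_{Q^d}\log S\big)-(1+\gamma)g.\tag{13}$$

Condition on the non-empty set of indices whose draws lie in $O$. The other draws are i.i.d., and each is far with probability $(\varepsilon-\beta)/(1-\beta)\le\bar\varepsilon$. By Lemma 7, the conditional mean of Eq. 13, averaged over $d$, is at least
$$bg\big(e^{-\sigma}-\gamma-o(1)\big)-(1+\gamma)g=(\gamma-o(1))\,g.$$
This is positive for large $L$, uniformly over the prior. Hence one of the $D$ new students has a strictly smaller objective, which is a contradiction.

*Step 3 (the divergence of the kernel).* Since $|m|\le\gamma\sqrt n$ almost surely, Eq. 9 gives $\log(p/U)\le\gamma n$ everywhere. We use this on the sharp clusters and Gibbs' inequality on the others:
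$$\mathbb E_q\log(p/U)\le bDg+(K-D)\,g\gamma/\log2.$$
Since $2\tau=(K-D+bD)g$, Lemma 5 yields
$$\frac{\mathrm{KL}(q\,\|\,p)}{\mathrm{TC}(q)}\ge(1-2\gamma)\frac{K-D}{K-D+bD}-o(1)\ge\frac{1-2\gamma}{be^{-\sigma}}\cdot\frac{K-D}{K-D+e^\sigma D}-o(1).$$
The last inequality uses $be^{-\sigma}\ge1$. As $\gamma\to0$, we have $be^{-\sigma}\to1$. Letting $\gamma\to0$ sufficiently slowly with $L$ completes the proof. □

### B.6 The main theorem and its corollaries

*Proof of Theorem 1.* For a global minimizer, the ratios that define $\mathcal C_{\rm val}$ and $\mathcal C_{\rm ker}$ equal $1-J/G$ and $1-T/G$. Propositions 1 and 2 therefore give both upper bounds.

If $\kappa_\infty=\infty$, the lower bounds need only a binary target in $\mathcal F_M$ with $\mathrm{TC}(q)\ge\tau$, since both ratios are then non-negative. Lemma 5 supplies one.

If $\kappa_\infty<\infty$, Proposition 3 gives the lower bound in (i). For (ii), let $y^\star=\kappa/(1+\kappa)$, $D=\lceil Ky^\star\rceil$ and $y=D/K$. Then $1\le D\le K$ and $N/D\le1+\kappa$, so $N/D$ converges along a further subsequence. Proposition 4 gives the lower bound $\psi(y)-o(1)$, where
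$$\psi(y)=\frac{1-y}{1+y(e^{\kappa/y}-1)}.$$
The denominator is at least $1$, and the power series of the exponential shows that it is non-increasing in $y$. Since $y^\star\le y\le y^\star+1/K$, we get
$$\psi(y)\ge\psi(y^\star)-\frac1K=\Psi(\kappa)-\frac1{M-1}.$$
Part (iii) is contained in Propositions 3 and 4. □

*Proof of Corollary 1.* Take $\tau=\sqrt L$ with $R$ fixed, so that $\kappa\to0$. The first claim follows from parts (ii) and (iii) of Theorem 1. The second follows from parts (i) and (iii) with $M=2$. □

*Proof of Corollary 2. Part 1.* Theorem 1 gives everything except necessity for $\mathcal C_{\rm ker}$. Along a subsequence with bounded $\kappa$, take $D=\lceil K/2\rceil$. For $K\ge2$, we have $(K-D)/K\ge1/3$ and $N/D\le2\kappa$. Along a further subsequence, Proposition 4 gives $\mathcal C_{\rm ker}\ge e^{-2\kappa}/3-o(1)$.

*Part 2.* If $R=(c+o(1))R^\star$ for a constant $c>0$, then $\log\kappa=(1-1/c+o(1))\log\log(L/\tau)$. Since $\kappa$ increases with $R$, it tends to $\infty$ in the first case and to $0$ in the second. Theorem 1 gives both claims.

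*Part 3.* Here $(\tau/L)^{1/R}\to1$ and $M\to\infty$, so $\kappa\to1$ and the two bounds in part (ii) of Theorem 1 coincide in the limit. □
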